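\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\sM}{\mathsf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\qsc}{q\mathrm{SC}}
\newcommand{\qec}{q\mathrm{EC}}
\allowdisplaybreaks

\begin{document}
\title{Universally optimal codes versus arbitrary wiretap encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pathegama and Barg showed that, when the main channel is noiseless, universally optimal codes give the best coset schemes for R\'enyi leakage of orders $2$ and $\infty$. We ask whether these schemes remain the best among all zero-error encoders. For order $\infty$ and a $q$-ary symmetric eavesdropper they do, provided that the code is LP universally optimal. For finite orders they need not. On every nontrivial $q$-ary symmetric or erasure channel, at large lengths and low rates, nonuniform inputs give exponentially less leakage than any encoder with uniform input, once the number of messages exceeds a constant. In particular, long Hamming codes are exponentially suboptimal for Shannon leakage at every noise level. For the binary symmetric channel with correlation $\rho\to0$, the best gain in the exponent is of order $\rho^2$.
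\end{abstract}

\section{Introduction}
In the wiretap channel of Wyner \cite{wyner}, a uniform message $M$ is mapped at random to a word $X\in\Z_q^n$, and an eavesdropper sees the output $Z$ of a noisy channel with input $X$. We consider the case in which the legitimate receiver sees $X$ itself and must recover $M$ without error. An encoder is then simply a list of distributions on $\Z_q^n$ with disjoint supports, one for each message.

The usual choice is coset coding, in which these distributions are uniform on the cosets of an additive code. The search for the best such code has singled out Hamming and simplex codes \cite{pfister,hunn}. Recently, Pathegama and Barg \cite{PB} expressed the leakage as an energy of the code. They deduced that the universally optimal (UO) codes of \cite{AB,CZ} minimize R\'enyi leakage of order $2$ on symmetric and erasure channels, and of order $\infty$ on symmetric channels.

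These results compare coset schemes with each other, and all such schemes make $X$ uniform on $\Z_q^n$. This restriction looks harmless. The channels are symmetric, and the uniform input is optimal both for the secrecy capacity and in the finite-length converse of \cite{YSP} for the binary symmetric channel (BSC). In this work we ask whether it is in fact harmless: \emph{is the coset scheme of a UO code optimal among all encoders?}

The answer depends on the order. We first extend Delsarte's linear programming (LP) bound to arbitrary encoders. It follows that, on a symmetric channel, additive LP universally optimal codes are optimal among all encoders for order $\infty$ (Theorem~\ref{thm:inf}).

Our main result is that this fails for every finite order, including Shannon information. At low rates, the best leakage exponent that we know of in the literature is Watanabe's expurgated exponent for binary channels \cite{watanabe}, which improves on the random coding exponent of \cite{hayashi}. As the rate tends to zero it meets a Plotkin bound that holds for all encoders with uniform input, linear or not. We show that nonuniform inputs exceed this bound on every nontrivial $q$-ary symmetric or erasure channel (Theorem~\ref{thm:main}). Thus a long Hamming scheme, which carries $O(\log n)$ bits, leaks exponentially more than a suitable encoder of positive rate. For the BSC we also determine the order of the gain at high noise (Theorem~\ref{thm:conv}).

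A related distinction, between bounded independence and bounded indistinguishability, is studied in \cite{BIVW}. The use of Tverberg partitions to match the statistics of disjointly supported distributions goes back to \cite{KLV}, and random Tverberg partitions appear in \cite{soberon}. We prove a quantitative statement of this kind and apply it to the type classes of a short block, each weighted by the \emph{square root} of its size.

\section{Preliminaries}

\subsection{Encoders and channels}
An \emph{encoder} of length $n$ with $K\ge2$ messages is a list $P_1,\dots,P_K$ of distributions on $\Z_q^n$ with disjoint supports. Let $f_m=q^nP_m$ be their densities and $\bar f=K^{-1}\sum_mf_m$. We call the encoder \emph{uniform} if $\bar f=1$. Every partition of $\Z_q^n$ into cells of equal size gives a uniform encoder. Below, $\Z_q$ may be replaced by any abelian group of order $q$, such as $\mathbb F_q$.

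Put $\theta=1-1/q$. The eavesdropper's channel $W$ is memoryless and is one of the following:
\begin{align*}
&\qsc(p),\quad 0<p<\theta, &&\text{with } \rho=1-p/\theta \text{ and } \lambda=\rho^2;\\
&\qec(\epsilon),\quad 0<\epsilon<1, &&\text{with } \lambda=1-\epsilon.
\end{align*}
Here $p$ is the symbol error probability and $\epsilon$ is the erasure probability.

Let $\pi$ be the uniform distribution on $\Z_q$ and $\pi'$ the resulting output distribution. Inner products of functions of the input and of the output are taken with respect to powers of $\pi$ and $\pi'$. Let $d$ be the projector of $L^2(\pi)$ onto the complement of the constants, and let $\Delta=\sum_id_i$, where $d_i$ acts on coordinate $i$. The operator $\Delta$ multiplies the character indexed by $u$ by its Hamming weight $|u|$. If $\Gamma$ is the adjacency operator of the Hamming graph, then
\begin{equation}\label{eq:adj}
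\Delta=\theta nI-\Gamma/q.
\end{equation}
For $0<s<1$, the operator $T_s=s^\Delta$ is convolution with the noise distribution of $\qsc(\theta(1-s))$.

The map $B_1f(z)=\E[f(X)\mid Z=z]$, where $X\sim\pi$, takes input densities to output densities. For both channels,
\begin{equation}\label{eq:gram}
B_1^*B_1=\lambda^d.
\end{equation}

\subsection{LP universally optimal codes}
Write $\hat g(u)=q^{-n}\sum_xg(x)\omega_q^{-u\cdot x}$, where $\omega_q$ is a primitive $q$th root of unity. For $0<s<1$ define
\begin{equation}\label{eq:LP}
\Lambda_K(s)=\min\Big\{K\sum_{u\ne0}\hat g(u)s^{|u|}\ :\ g\ge0,\ \hat g\ge0,\ g(0)=1,\ \hat g(0)=1/K\Big\}.
\end{equation}
For feasible $g$, the numbers $A_i=\sum_{|x|=i}g(x)$ satisfy Delsarte's constraints for a code of size $q^n/K$. The objective equals $K(T_sg)(0)-1$, which is an increasing function of the energy of $(A_i)$ for a completely monotonic potential \cite{PB}.

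A code is \emph{LP universally optimal} if its distance distribution minimizes every such energy under Delsarte's constraints \cite[Def.~3]{CZ}. Hence, if $C$ is an additive code of index $K$ with this property, then $g=1_C$ attains \eqref{eq:LP} for all $s$. All the codes in Table~I of \cite{CZ} are LP universally optimal, including the Hamming, simplex, Golay and MDS codes.

We need the Plotkin bound
\begin{equation}\label{eq:plotkin}
\Lambda_K(s)\ge(K-1)\,s^{\theta nK/(K-1)}.
\end{equation}
Indeed, the weights $K\hat g(u)$, $u\neq0$, sum to $K-1$, and $\sum_u|u|\hat g(u)=(\Delta g)(0)\le\theta n$ by \eqref{eq:adj}. Jensen's inequality now gives \eqref{eq:plotkin}.

\subsection{R\'enyi measures of secrecy}
Logarithms are natural. Let $Q_m$ be the distribution of $Z$ given $M=m$, and let $\bar Q$ be their average. We use
\[
I_\alpha=D_\alpha(P_{MZ}\|P_MP_Z),\qquad
\chi^2=\frac1K\sum_{m,z}\frac{(Q_m(z)-\bar Q(z))^2}{\bar Q(z)},\qquad
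\cL=\log\sum_z\max_mQ_m(z),
\]
where $D_\alpha$ is the R\'enyi divergence. Thus $I_\alpha$ is the R\'enyi mutual information of \cite{PB}, $I_1$ is the Shannon information, $I_2=\log(1+\chi^2)$, and $I_\infty=\log\max_{m,z}Q_m(z)/\bar Q(z)$. The quantity $\cL$ is the maximal leakage \cite{IWK}, that is, Sibson's information of order $\infty$ from $M$ to $Z$.

For $0<\alpha<\infty$,
\begin{equation}\label{eq:compare}
\frac{\min(\alpha,1)}{4K}\,\chi^2\le I_\alpha\le\max(1,\alpha/2)\,K^{\max(\alpha-2,0)}\chi^2,
\qquad \cL\le\sqrt{K\chi^2}.
\end{equation}
To see this, view $r=Q_m(z)/\bar Q(z)\in[0,K]$ as a random variable under $P_MP_Z$. Then $I_{1/2}\ge\E(\sqrt r-1)^2\ge\chi^2/(4K)$. The lower bound follows because $D_\alpha$ increases with $\alpha$ and $D_\alpha\ge\alpha D_{1/2}$ for $\alpha\le1/2$ \cite{EH}. The upper bound follows from $I_2\le\chi^2$ for $\alpha\le2$, and from Taylor's formula for $r^\alpha$ at $r=1$ for $\alpha>2$. The last inequality is Cauchy--Schwarz applied to $e^{\cL}-1=\sum_z\max_m(Q_m-\bar Q)(z)$.

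\section{Eavesdropper's channel $\qsc(p)$: order infinity}

\begin{theorem}\label{thm:inf}
Let $W=\qsc(p)$, and let $C$ be an additive LP universally optimal code of index $K\geq 2$. Then the coset scheme based on $C$ minimizes $I_\infty$ among all encoders of the same length with $K$ messages, for every $p\in(0,\theta)$. Moreover, every minimizing encoder is uniform.
\end{theorem}

A general encoder has no distance distribution of the required size. The next lemma nevertheless extracts from it a feasible point of \eqref{eq:LP}.

\begin{lemma}\label{lem:LP}
For every encoder and every $s\in(0,1)$,
\[
\frac1K\sum_m\langle f_m-\bar f,\,T_s(f_m-\bar f)\rangle\ge\Lambda_K(s)\,\|\bar f\|_2^2 .
\]
\end{lemma}
\begin{proof}
Let $g_1(x)=K^{-1}\sum_m\langle f_m,f_m(\cdot+x)\rangle$ and $g_2(x)=\langle\bar f,\bar f(\cdot+x)\rangle$. The supports are disjoint, so $g_1(0)=Kg_2(0)$. Put
\[
g=\frac{g_1-g_2+g_2(0)}{Kg_2(0)}.
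\]
Then $g(0)=1$. Also $g\ge0$, since $g_1\ge0$ and $g_2\le g_2(0)$. The Fourier transform of $g_1-g_2$ is $K^{-1}\sum_m|(f_m-\bar f)^\wedge|^2$, which is nonnegative and vanishes at $0$. Thus $g$ is feasible in \eqref{eq:LP}. By Parseval's identity, the left side of the claim equals $g_2(0)\,K\sum_{u\ne0}\hat g(u)s^{|u|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
For any encoder, $T_\rho(f_m-\bar f)\le(e^{I_\infty}-1)T_\rho\bar f$ pointwise. Since $\sum_m(f_m-\bar f)=0$, Lemma~\ref{lem:LP} gives
\[
\Lambda_K(\rho)\|\bar f\|_2^2\le\frac1K\sum_m\langle f_m,T_\rho(f_m-\bar f)\rangle\le(e^{I_\infty}-1)\langle\bar f,T_\rho\bar f\rangle .
\]
We have $\Lambda_K(\rho)>0$, and $\langle\bar f,T_\rho\bar f\rangle<\|\bar f\|_2^2$ unless $\bar f=1$. So $e^{I_\infty}\ge1+\Lambda_K(\rho)$, with strict inequality for nonuniform encoders. For the coset scheme, it is shown in \cite[Sec.~III]{PB} that $e^{I_\infty}=K(T_\rho1_C)(0)$, and this equals $1+\Lambda_K(\rho)$.
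\end{proof}

The lemma also gives the bounds for uniform encoders that we will exceed in the next section.

\begin{corollary}\label{cor:unif}
Every uniform encoder satisfies $\chi^2\ge\Lambda_K(\lambda)$ on both channels, and $e^{\cL}\ge1+\Lambda_K(\rho)$ on $\qsc(p)$.
\end{corollary}
\begin{proof}
By \eqref{eq:gram}, $\chi^2=K^{-1}\sum_m\langle f_m-1,T_\lambda(f_m-1)\rangle$. Next, $f_m/K$ is the indicator of the support of $P_m$, and these supports partition $\Z_q^n$. Hence $e^{\cL}\ge K^{-1}\sum_m\langle f_m,T_\rho f_m\rangle$. Apply Lemma~\ref{lem:LP} in both cases.
\end{proof}

\section{Symmetric and erasure channels: finite orders}

By \eqref{eq:plotkin} and Corollary~\ref{cor:unif}, uniform encoders with $K\to\infty$ have $\chi^2\ge\lambda^{\theta n+o(n)}$. Our main result is that general encoders do better.

\begin{theorem}\label{thm:main}
Let $W$ be $\qsc(p)$ with $0<p<\theta$, or $\qec(\epsilon)$ with $0<\epsilon<1$. There are $\gamma,R>0$, depending on $W$, such that for all large $n$ and all $2\le K\le e^{Rn}$, some encoder of length $n$ with $K$ messages satisfies
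\[
\chi^2\le e^{-\gamma n}\lambda^{\theta n}.
\]
For the BSC one can take $\gamma=(\frac1{16}-o(1))\lambda$ as $\lambda\to0$.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $W$ as above and $\alpha\in(0,\infty)$. There are $K_0$ and $\gamma',R'>0$ with the following property. For all large $n$ and all $K,K'\in[K_0,e^{R'n}]$, some encoder with $K'$ messages has $I_\alpha$ at most $e^{-\gamma'n}$ times that of every uniform encoder with $K$ messages. On $\qsc(p)$ the same holds for $\cL$.
\end{corollary}
\begin{proof}
Choose $K_0$ with $\lambda^{\theta/(K_0-1)}\ge e^{-\gamma/4}$, and $R'\le R$ with $\max(\alpha,1)R'\le\gamma/4$. By \eqref{eq:plotkin}, \eqref{eq:compare} and Corollary~\ref{cor:unif}, a uniform encoder has $I_\alpha\ge\frac18\min(\alpha,1)e^{-\gamma n/4}\lambda^{\theta n}$. On $\qsc(p)$ it also has $\cL\ge\frac12e^{-\gamma n/8}\rho^{\theta n}$. The encoder of Theorem~\ref{thm:main} has $I_\alpha\le\max(1,\alpha/2)e^{-3\gamma n/4}\lambda^{\theta n}$ and, on $\qsc(p)$, $\cL\le e^{-3\gamma n/8}\rho^{\theta n}$. Take $\gamma'=\gamma/5$.
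\end{proof}

The corollary applies to all sufficiently long $q$-ary Hamming codes, for which $K=(q-1)n+1$. On $\qsc(p)$, their coset schemes are therefore exactly optimal for $I_\infty$ and exponentially suboptimal for every finite order.

The proof of Theorem~\ref{thm:main} treats a block of $b$ symbols as one letter. Let $\cT$ be a partition of $\Z_q^b$ into $N$ classes, and let $W(\cdot|\tau)$ be the output distribution when the input is uniform on $\tau\in\cT$. For a positive distribution $\mu$ on $\cT$, put
\begin{equation}\label{eq:G}
\nu(z)=\sum_\tau\mu_\tau W(z|\tau),\qquad
G_{\tau\tau'}=\sum_z\frac{\mu_\tau W(z|\tau)\,\mu_{\tau'}W(z|\tau')}{\nu(z)}.
\end{equation}
The first lemma says that the diagonal of $\log G$ yields an achievable exponent. The second exhibits a block for which this exponent exceeds the Plotkin bound. We write $\preceq$ for the positive semidefinite order.

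\begin{lemma}\label{lem:code}
Suppose that $G\preceq e^H$ for a real symmetric matrix $H$, that $\max_\tau H_{\tau\tau}<h$, and that $Ne^h<1$. There is $R_1>0$ such that for all large $k$ and all $2\le K\le e^{R_1k}$, some encoder of length $kb$ with $K$ messages has $\chi^2\le(Ne^h)^k$.
\end{lemma}

\begin{lemma}\label{lem:types}
Let $\cT$ be the partition of $\Z_q^b$ into type classes, and let $\mu_\tau\propto\sqrt{|\tau|}$. There is $\gamma_0>0$, depending only on $W$, such that $G\preceq e^H$ for a real symmetric matrix $H$ with
\[
\max_\tau H_{\tau\tau}\le b\,(\theta\log\lambda-\gamma_0)+O(1)\qquad(b\to\infty).
\]
For the BSC one can take $\gamma_0=(\frac1{16}-o(1))\lambda$ as $\lambda\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any $0<\gamma<\gamma_1<\gamma_0$. There are $N\le(b+1)^q$ types. So we can fix $b$ large enough that $h=b(\theta\log\lambda-\gamma_1)-\log N$ exceeds every $H_{\tau\tau}$. Apply Lemma~\ref{lem:code} with $k=\lfloor n/b\rfloor$ and fill the remaining coordinates with zeros, which does not change $\chi^2$. This proves the theorem with $R=R_1/(2b)$.
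\end{proof}

\subsection{Reweighting a random partition}
In this subsection, norms and inner products are Euclidean. Lemma~\ref{lem:code} rests on a Tverberg-type statement in which the weights are bounded from below.

\begin{lemma}\label{lem:tverberg}
Let $\cX$ be a finite set, $K\ge2$, and $\ell=\log(2K|\cX|+1)$. Let $\Pi$ be an orthogonal projector on $\R^\cX$ whose diagonal entries are at most $\kappa$, where $0<256\kappa K^3\ell^2\le1$. Then there are a coloring $c:\cX\to[K]$ and weights $w:\cX\to[1,\infty)$ such that
\[
\|w\|^2\le32K^3\ell\,|\cX|,\qquad \Pi\big(w\cdot(1_{c=m}-1/K)\big)=0\quad\text{for all }m.
\]
\end{lemma}
\begin{proof}
Let $\cY$ be the space of tuples $y=(y_1,\dots,y_K)$ of vectors in the range of $\Pi$ with $\sum_my_m=0$. We first find a coloring such that
\begin{equation}\label{eq:robust}
\sum_x\big(y_{c(x)}(x)\big)_+^2\ge\frac{\|y\|^2}{8K^3\ell}\qquad\text{for all }y\in\cY.
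\end{equation}

Let $\|y\|=1$ and $y^*(x)=\max_my_m(x)$. Then $0\le y^*(x)\le\sqrt\kappa$. Since the $y_m(x)$ sum to zero,
\[
\sum_my_m(x)^2\le\sum_m\big(y^*(x)-y_m(x)\big)^2\le K^2y^*(x)^2,
\]
so $\|y^*\|^2\ge K^{-2}$. Put $r_j=(K^2\ell j)^{-1/2}$. As $\sum_{j\le|\cX|}1/j\le\ell$, there is a $j$ such that $y^*\ge r_j$ at $j$ or more points. From $r_j\le\sqrt\kappa$ we get $j\ge256K\ell$.

We approximate $y$ by the perceptron argument \cite{novikoff}. Let $\varepsilon=r_j/4$ and start with $y'=0$. As long as some $|y_m(x)-y'_m(x)|$ exceeds $\varepsilon$, add $\pm(\varepsilon/\kappa)\Pi1_x$ to $y'_m$, with the sign of the difference. Each step decreases $\|y-y'\|^2$ by at least $\varepsilon^2/\kappa$, so there are at most $16\kappa K^2\ell j$ steps. For a given $j$, the final $y'$ therefore lies in a fixed list of size at most
\[
(2K|\cX|+1)^{16\kappa K^2\ell j}\le e^{j/(16K)}.
\]
Moreover, $\max_my'_m(x)\ge3r_j/4$ at $j$ or more points.

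For each $j\in[256K\ell,|\cX|]$ and each $y'$ in the list that has this last property, mark $j$ such points and a maximizing color at each of them. Choose $c$ uniformly at random. By Chernoff's bound, the probability that $c$ gives the marked color to at most $j/(2K)$ of the marked points is at most $e^{-j/(8K)}$. The sum of these probabilities over all $j$ and $y'$ is at most $|\cX|e^{-16\ell}<1$. Fix a coloring for which none of these events occurs. Then for every unit $y$ and its $j$, we have $y_{c(x)}(x)\ge r_j/2$ at $j/(2K)$ or more points. This proves \eqref{eq:robust}.

Define $\Phi:\R^\cX\to\cY$ by $(\Phi u)_m=\Pi(u\cdot(1_{c=m}-1/K))$. Then $\langle\Phi u,y\rangle=\sum_xu(x)y_{c(x)}(x)$. By \eqref{eq:robust}, the compact convex set $\{\Phi u:u\ge0,\ \|u\|\le1\}$ has support function at least $(8K^3\ell)^{-1/2}\|y\|$. It therefore contains the ball of radius $(8K^3\ell)^{-1/2}$ in $\cY$. Since $\|\Phi\one\|^2\le|\cX|$, there is $u\ge0$ with $\Phi u=-\Phi\one$ and $\|u\|^2\le8K^3\ell|\cX|$. Take $w=\one+u$.
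\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Fix $h'$ with $\max_\tau H_{\tau\tau}<h'<h$, and let $\cX=\cT^k$. Let $H_k$ be the sum of $k$ copies of $H$, one acting on each factor, so that $G^{\otimes k}\preceq e^{H_k}$. Let $\Pi$ be the spectral projector of $H_k$ for the eigenvalues greater than $kh'$.

For $x=(\tau_1,\dots,\tau_k)$, the entry $\Pi_{xx}$ is the probability that a sum of $k$ independent random variables exceeds $kh'$. The $i$th variable is distributed according to the spectral measure of $H$ at $1_{\tau_i}$, so it is bounded by $\|H\|$ and has mean $H_{\tau_i\tau_i}$. Hoeffding's inequality gives $\Pi_{xx}\le e^{-c_0k}$ for all $x$, with a constant $c_0>0$.

Choose $R_1>0$ with $3R_1<c_0$ and $5R_1<h-h'$. Since $\ell=O(k)$, Lemma~\ref{lem:tverberg} applies for large $k$. With its $c$ and $w$, put
\[
\tilde Q_m=\sum_{x:\,c(x)=m}w(x)\mu^k(x)W(\cdot|x),\qquad \tilde Q=\sum_m\tilde Q_m .
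\]
Because $w\ge1$, we have $\tilde Q\ge\nu^k$. The vectors $g_m=w\cdot(1_{c=m}-1/K)$ lie in $\ker\Pi$, and hence
\begin{equation}\label{eq:eps}
\varepsilon:=\sum_{m,z}\frac{(\tilde Q_m-\tilde Q/K)^2}{\nu^k}=\sum_mg_m^{\mathsf T}G^{\otimes k}g_m\le e^{kh'}\|w\|^2\le32K^3\ell\,(Ne^{h'})^k .
\end{equation}

It remains to normalize. Let $\sigma_m$ and $\sigma\ge1$ be the total masses of $\tilde Q_m$ and $\tilde Q$. By Cauchy--Schwarz and the choice of $R_1$, we have $|\sigma_m-\sigma/K|\le\sqrt\varepsilon\le1/(2K)$ for large $k$. Thus $\sigma/(2K)\le\sigma_m\le3\sigma/(2K)$.

To send $m$, choose $x$ of color $m$ with probability $w(x)\mu^k(x)/\sigma_m$, and transmit a uniform word from $\tau_1\times\dots\times\tau_k$. Different messages have disjoint supports. The output distributions are $Q_m=\tilde Q_m/\sigma_m$, and $\bar Q\ge\frac23Q^\circ$, where $Q^\circ=\tilde Q/\sigma$. Therefore
\[
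\chi^2\le\frac3{2K}\sum_{m,z}\frac{(Q_m-Q^\circ)^2}{Q^\circ}
\le\frac3{2K}\sum_{m,z}\frac{\big(Q_m-\frac{\sigma}{K\sigma_m}Q^\circ\big)^2}{Q^\circ}
=\frac3{2K}\sum_m\frac\sigma{\sigma_m^2}\sum_z\frac{(\tilde Q_m-\tilde Q/K)^2}{\tilde Q}\le6K\varepsilon .
\]
The first two inequalities use the fact that the mean minimizes the mean square deviation, first over $m$ and then over $z$. By \eqref{eq:eps}, $6K\varepsilon\le(Ne^h)^k$ for large $k$.
\end{proof}

\subsection{Square-root weights on type classes}
We turn to Lemma~\ref{lem:types}. Square-root weights give $G\preceq\lambda^\Delta$ on the symmetric functions, which recovers the Plotkin exponent up to a factor polynomial in $b$. They also give $\nu$ heavier tails than $(\pi')^b$. This extra mass appears in the denominator of \eqref{eq:G}. We must show that it lowers \emph{every} diagonal entry of the logarithm, including those of the central types.

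For an operator $a$ on two coordinates, let $\sM(a)=b^{-1}\sum_{i\ne j}a_{ij}$, where the sum is over ordered pairs and $a_{ij}$ acts on coordinates $i,j$. Such operators commute with permutations of the coordinates. We use a commutator estimate that is standard for quantum spin systems \cite[Sec.~6.2]{BR}: if $\|a\|,\|a'\|\le\eta\le1/32$, then for every operator $y$ on two coordinates,
\begin{equation}\label{eq:comm}
\big\|e^{\sM(a)}e^{\sM(a')}\,\sM(y)\,e^{-\sM(a')}e^{-\sM(a)}-\sM(y)\big\|\le32\,b\,\eta\|y\| .
\end{equation}
Indeed, a term acting on $s$ coordinates overlaps at most $2sb$ terms of $\sM(a)$ or of $\sM(a')$. Its commutator with either is thus a sum of terms on at most $s+1$ coordinates, whose total norm is at most $4s\eta$ times its own. A $j$-fold nested commutator with $\sM(y)$ then has norm at most $b\|y\|(j+1)!(4\eta)^j$. Expanding both conjugations bounds the left side of \eqref{eq:comm} by $b\|y\|\sum_{j\ge1}(j+1)(8\eta)^j\le32b\eta\|y\|$.

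\begin{proof}[Proof of Lemma~\ref{lem:types}]
Write $\lambda=e^{-2t}$. By \eqref{eq:gram}, $B_1=U_1S_1$, where $S_1=e^{-td}$ and $U_1$ is an isometry. Let $B=B_1^{\otimes b}$, and let $B_2,U_2,S_2$ denote tensor squares. In this proof $\Delta$ and $\Gamma$ act on $b$ coordinates.

\emph{Step 1: the output has heavy tails.}
Let $\pi_\tau=|\tau|/q^b$ and $\phi_\tau=1_\tau/\sqrt{\pi_\tau}$. These functions form an orthonormal basis of the symmetric functions. With $\sigma=\sum_\tau\sqrt{\pi_\tau}\ge1$, the density of $\mu_\tau W(\cdot|\tau)$ with respect to $(\pi')^b$ is $B\phi_\tau/\sigma$. Hence
\[
G_{\tau\tau'}=\sigma^{-1}\langle B\phi_\tau,\psi^{-1}B\phi_{\tau'}\rangle,\qquad\text{where }\psi=B\sum_\tau\phi_\tau .
\]
Let $\one,e_1,\dots,e_{q-1}$ be a real orthonormal basis of $L^2(\pi)$, and put $\xi_r=B_1e_r$. A bar will denote the average over the $b$ coordinates. Let $x\in\tau$ have empirical distribution $P_x$. The bound $\pi_\tau\le e^{-bD(P_x\|\pi)}$ and Pinsker's inequality give
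\[
\pi_\tau^{-1/2}\ge\exp\Big(\frac b2\sum_{i\in\Z_q}\big(P_x(i)-1/q\big)^2\Big)=\exp\Big(\frac b{2q}\sum_r\bar e_r(x)^2\Big).
\]
Since $B$ is a conditional expectation, Jensen's inequality yields $\psi\ge\exp(\frac b{2q}\sum_r\bar\xi_r^2)$.

For $0<\delta\le1/(2q)$, let $v$ be multiplication by $\delta\sum_r\xi_r(z_1)\xi_r(z_2)$, and let $V=\sM(v)$. Then $V\le\delta b\sum_r\bar\xi_r^2$, so $\psi\ge e^V$. Consequently,
\begin{equation}\label{eq:step1}
G\preceq\big(\langle\phi_\tau,B^*e^{-V}B\phi_{\tau'}\rangle\big)_{\tau,\tau'}.
\end{equation}
We have $\|v\|\le\delta(q-1)$, and $\|v\|\le\delta(q-1)\lambda$ for $\qsc(p)$. Put $\eta=3\|v\|\coth t$, and assume that $\delta$ is small enough that $\eta\le1/32$.

\emph{Step 2: passing to the logarithm.}
Let $d_2=d\otimes I+I\otimes d$, and let $\Pi_i$ be its projector for the eigenvalue $i$, taken to be zero for $i\notin\{0,1,2\}$. Decompose $\tilde v=U_2^*vU_2$ as $\sum_{|j|\le2}\tilde v_j$, where $\tilde v_j=\sum_i\Pi_{i+j}\tilde v\Pi_i$. Then
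\[
\tilde v_j^*=\tilde v_{-j},\qquad\|\tilde v_j\|\le\|v\|,\qquad[d_2,\tilde v_j]=j\tilde v_j,\qquad S_2\tilde v_jS_2^{-1}=e^{-jt}\tilde v_j .
\]
With $J=U_2U_2^*$, define
\begin{align*}
a_0&=\tfrac12\tilde v_0, & a_0'&=U_2a_0U_2^*,\\
a_1&=-\sum_{j\ne0}\frac{\tilde v_j}{2\sinh jt}, & a_1'&=U_2S_2a_1S_2^{-1}U_2^*+\tfrac12(I+J)v(I-J).
\end{align*}
All four operators have norm at most $\eta$, and $a_i'B_2=B_2a_i$. The operator $a_0$ is symmetric and commutes with $d_2$, while $a_1$ is skew-symmetric. The symmetric part of $S_2(a_0+a_1)S_2^{-1}$ is $\tilde v/2$, and that of $\frac12(I+J)v(I-J)$ is $(v-JvJ)/2$. Since $JvJ=U_2\tilde vU_2^*$, the symmetric part of $a_0'+a_1'$ is $v/2$.

Let $A_i=\sM(a_i)$, $A_i'=\sM(a_i')$ and $F(u)=e^{-uV/2}e^{uA_1'}e^{uA_0'}$. By \eqref{eq:comm}, for $0\le u\le1$ the operator $F'(u)F(u)^{-1}$ differs from $A_0'+A_1'-V/2$ by at most $64b\eta^2$ in norm. The latter operator is skew-symmetric, so Gr\"onwall's inequality gives $\|F(1)\|\le e^{64b\eta^2}$.

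From $A_i'B=BA_i$ we get $e^{-V/2}B=F(1)Be^{-A_0}e^{-A_1}$. Now $B^*B=e^{-2t\Delta}$ commutes with $A_0$, and $e^{A_1}$ is orthogonal. It follows that
\begin{equation}\label{eq:H}
B^*e^{-V}B\preceq e^H,\qquad H=128b\eta^2I-e^{A_1}(2t\Delta+2A_0)e^{-A_1}.
\end{equation}
The operator $H$ preserves the symmetric functions. By \eqref{eq:step1}, its matrix in the basis $(\phi_\tau)$ satisfies $G\preceq e^H$.

Put $c_0=1$, $c_j=jt/\sinh jt$ for $j\ne0$, and $y=\sum_jc_j\tilde v_j$. These coefficients are familiar from the derivative of the matrix logarithm; see, e.g., \cite{SBT}. We have $2A_0=\sM(\tilde v_0)$ and $[A_1,2t\Delta]=\sM(y-\tilde v_0)$, so
\[
e^{A_1}(2t\Delta)e^{-A_1}=2t\Delta+\int_0^1e^{uA_1}\sM(y-\tilde v_0)e^{-uA_1}\,du .
\]
Apply \eqref{eq:comm} to the integrand and to $e^{A_1}\sM(\tilde v_0)e^{-A_1}$. As $\|y-\tilde v_0\|+\|\tilde v_0\|\le5\eta/3$, we obtain
\begin{equation}\label{eq:step2}
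H\preceq(\log\lambda)\Delta-\sM(y)+182\,b\eta^2I .
\end{equation}

\emph{Step 3: every diagonal entry decreases.}
Adjacent words have different types, so $\langle\phi_\tau,\Gamma\phi_\tau\rangle=0$. Suppose that symbol $i$ occurs $n_i$ times in the words of $\tau$. Replacing one $i$ by $j\ne i$ gives a class whose basis vector has coefficient $\sqrt{n_i(n_j+1)}$ in $\Gamma\phi_\tau$. Hence $\|\Gamma\phi_\tau\|^2=\sum_{i\ne j}n_i(n_j+1)\le\theta b^2+qb$. By \eqref{eq:adj},
\begin{equation}\label{eq:moments}
\langle\phi_\tau,\Delta\phi_\tau\rangle=\theta b,\qquad
\langle\phi_\tau,\Delta(b-\Delta)\phi_\tau\rangle\ge\theta^2b^2/q-b .
\end{equation}

Next, $\tilde v=\delta\sum_r\zeta_r\otimes\zeta_r$, where $\zeta_r=U_1^*\xi_rU_1$ and $\xi_r$ acts by multiplication. Split $\zeta_r=\zeta_{r,-1}+\zeta_{r,0}+\zeta_{r,1}$ so that $[d,\zeta_{r,j}]=j\zeta_{r,j}$; then $\zeta_{r,j}^*=\zeta_{r,-j}$. Since $\zeta_r\one=U_1^*B_1e_r=\sqrt\lambda\,e_r$, we have $\zeta_{r,1}f=\sqrt\lambda\,\langle\one,f\rangle e_r$. Let $\Xi_{r,j}$ be the sum of the copies of $\zeta_{r,j}$ on the $b$ coordinates. Then
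\[
\sM(y)=\frac\delta b\sum_r\sum_{j,j'=-1}^1c_{j'-j}\,\Xi_{r,j}^*\Xi_{r,j'}+O(1),
\]
where the error comes from the terms on a single coordinate and is bounded in norm independently of $b$.

The function $u/\sinh u$ is the characteristic function of a logistic distribution, which has a density. So the $3\times3$ matrix $(c_{j'-j})$ is positive definite. Let $\beta>0$ be its least eigenvalue. Then
\[
\langle\phi_\tau,\sM(y)\phi_\tau\rangle\ge\frac{\delta\beta}b\sum_r\big(\|\Xi_{r,1}\phi_\tau\|^2+\|\Xi_{r,-1}\phi_\tau\|^2\big)-O(1).
\]
Expand $\sum_r\Xi_{r,1}^*\Xi_{r,1}$ over pairs of coordinates $(i,i')$. The terms with $i=i'$ are positive semidefinite. The term with $i\ne i'$ is $\lambda d_i(I-d_{i'})$ followed by the transposition of $i$ and $i'$. This transposition fixes $\phi_\tau$, and $\sum_{i\ne i'}d_i(I-d_{i'})=\Delta(b-\Delta)$. Thus
\[
\sum_r\|\Xi_{r,1}\phi_\tau\|^2\ge\lambda\langle\phi_\tau,\Delta(b-\Delta)\phi_\tau\rangle .
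\]
The same bound holds for $\Xi_{r,-1}$, because the terms with $i\neq i'$ have the same sum.

Combining these estimates with \eqref{eq:step2} and \eqref{eq:moments}, we find
\[
H_{\tau\tau}\le b(\theta\log\lambda-\gamma_0)+O(1),\qquad\gamma_0=\frac{2\delta\beta\lambda\theta^2}q-182\,\eta^2 .
\]
Since $\eta$ is proportional to $\delta$ and $\beta$ does not depend on $\delta$, we have $\gamma_0>0$ for small $\delta$. For the BSC with $\lambda\to0$, take $\delta=1/4$. Then $\eta=O(\lambda)$ and $\beta\to1$, which gives $\gamma_0=(\frac1{16}-o(1))\lambda$.
\end{proof}

\section{Eavesdropper's channel $\mathrm{BSC}(p)$: the size of the gain}

For the BSC we can also limit what a nonuniform input can achieve.

\begin{theorem}\label{thm:conv}
On the BSC, every encoder satisfies $\chi^2\ge\Lambda_K\big(\lambda/(1+2\lambda)\big)$. Consequently, the supremum $\gamma^*$ of the constants $\gamma$ for which Theorem~\ref{thm:main} holds satisfies
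\[
\big(\tfrac1{16}-o(1)\big)\rho^2\le\gamma^*\le\tfrac12\log(1+2\rho^2)\qquad(\rho\to0).
\]
\end{theorem}
\begin{proof}
We use the Bonami--Beckner inequality on $\Z_2^n$: $\|T_sf\|_r\le\|f\|_{r'}$ whenever $1<r'\le r$ and $s^2\le(r'-1)/(r-1)$ \cite[Ch.~9]{OD}. Put $h_m=T_\rho(f_m-\bar f)$, $r=1+1/\lambda$ and $r'=2r/(r+1)$, so that $r'-1=1/(1+2\lambda)$. This inequality, applied twice, and H\"older's inequality give
\[
\|T_{\sqrt{r'-1}}\,h_m\|_2^2\le\|h_m\|_{r'}^2\le\E\Big[\frac{h_m^2}{T_\rho\bar f}\Big]\,\|T_\rho\bar f\|_r\le\E\Big[\frac{h_m^2}{T_\rho\bar f}\Big]\,\|\bar f\|_2 .
\]
Average over $m$. The right side becomes $\chi^2\|\bar f\|_2$. By Lemma~\ref{lem:LP}, the left side becomes at least $\Lambda_K(\lambda/(1+2\lambda))\|\bar f\|_2^2$. Since $\|\bar f\|_2\ge1$, the first claim follows. The upper bound on $\gamma^*$ follows from \eqref{eq:plotkin} with $K=\lfloor e^{Rn}\rfloor$, and the lower bound is part of Theorem~\ref{thm:main}.
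\end{proof}

\begin{remark}
For maximal leakage at low noise there is an explicit example with four messages. Let $0<p\le1/20$ and $n=6k$. Draw independent bits that equal $1$ with probability $1/8$, and split them into $3k$ pairs. Map the $j$th pair to $y_j=(\mathrm{OR},\mathrm{AND})\in\mathbb F_2^2\cong\mathbb F_4$. Let $P_m$ be the law of the word conditioned on $\sum_j\omega^jy_j=m$, where $\omega$ generates $\mathbb F_4^*$.

Before conditioning, the posterior probability that a pair equals its received value is at least $(19/26)^2>1/2$. So $\E|\E[f(X)|Z]|=\E f(X)f(Z)$ for every $\pm1$-valued function $f$ of a pair. For the signs of OR and AND this quantity is $\rho+\frac7{16}p^2\mp\frac32p(1-p)$, and for the sign of XOR it is $\rho^2$. The product $\vartheta$ of these three numbers is at most $\rho^2(\rho^2-p^2)$. Each nontrivial character of $\sum_j\omega^jy_j$ contains each of the three signs $k$ times. Fourier inversion on $\mathbb F_4$ then gives
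\[
e^{\cL}\le\frac{1+3\vartheta^k}{1-3\vartheta^k}\qquad\text{whenever }3\vartheta^k<1 .
\]
In contrast, every uniform encoder with four messages has $e^{\cL}\ge1+3\rho^{4k}$, by \eqref{eq:plotkin} and Corollary~\ref{cor:unif}.
\end{remark}

\section{Discussion and open problems}

The encoders of Theorem~\ref{thm:main} are not explicit, depend on the channel parameter, and require long blocks. It would be useful to have an explicit construction, or a single encoder that beats the Hamming scheme over a range of noise levels. The exact low-rate exponent remains unknown, even for the BSC, where Theorem~\ref{thm:conv} leaves a constant factor in the gain at high noise.

Our separation concerns low rates and large lengths. It does not decide whether short UO codes, such as the Golay codes, or schemes of high message rate, such as those based on simplex codes, minimize $I_2$ among all encoders. We also do not know the least $K_0$ for which Corollary~\ref{cor:main} holds.

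Finally, Theorem~\ref{thm:inf} uses the linear program in an essential way. We do not know whether it extends to additive UO codes whose optimality is not certified by that program.

\end{document}
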